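# Magnetic Saturation in Electromechanical Systems with a Quadratic Flux–Current Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—The flux observers of Pyrkin, Vedyakov, Ortega and Bobtsov require the fluxes and currents to satisfy a quadratic equation that does not involve the mechanical position. We ask whether a system that satisfies such an equation for all currents can saturate. Assuming that the co-energy is a quadratic form plus a convex function of subquadratic growth, we determine all solutions, for any number of windings. Either the equation is blind to the saturating part of the flux, or it expresses a rotational symmetry of the core seen through a linear network. Among the torque-producing two-phase Blondel–Park machines with such a co-energy, only the unsaturated non-salient permanent magnet motor and the unsaturated reluctance motor qualify. A second result needs neither convexity nor a growth assumption: every $C^2$ solution on $\mathbb R^n$ of the stationary Hamilton–Jacobi equation of a controllable linear-quadratic problem, with positive definite input weight, is quadratic.

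**Index Terms**—Flux observer, magnetic saturation, Hamilton–Jacobi equation, Riccati equation.

## I. Introduction

The voltages and currents of an electromechanical system give the derivative of its flux. A flux observer needs some further information to fix the constant of integration. A successful choice is an algebraic relation between fluxes and currents from which the mechanical position has been eliminated. Quadratic relations of this kind have been used for the permanent magnet synchronous motor (PMSM) in [2], [3] and for magnetic levitation (MagLev) systems in [4], [5]. Other relations appear in [6], in [7] for the salient PMSM, and in [8] for switched reluctance motors.

Pyrkin, Vedyakov, Ortega and Bobtsov [1] made the quadratic relation the defining assumption of a class of systems, and derived from it a linear regression that allows for biased measurements. They left open the physical meaning of the assumption, its validity for the salient PMSM, and its connection with Blondel–Park transformability [9].

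The two examples worked out in [1] are magnetically linear, whereas real iron saturates. Since the assumption is stated for a general energy function, it seems to leave room for saturation. In this paper we ask *how a system in this class can saturate*. Saturated energy functions are studied in [10], [11], but we know of no work that classifies those with a quadratic constraint.

The constraint is a Hamilton–Jacobi equation with a quadratic Hamiltonian. Its quadratic solutions are governed by an algebraic Riccati equation [12], [13], [14]. The unsaturated case therefore reduces to known theory, and our question concerns the other solutions. Such solutions exist: for a linear-quadratic example, Akian, Gaubert and Walsh [15] computed non-quadratic ones by max-plus methods. We borrow the use of convex conjugates in Hamilton–Jacobi theory from [16]. We also borrow, from weak KAM theory, the idea of bounding second differences of a solution along its characteristics [17], [18].

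The contributions are as follows. In all of them the constraint is required for all currents.

- **C1** A necessary and sufficient condition for a magnetic characteristic to satisfy a given quadratic constraint, when the co-energy is a quadratic form plus a convex subquadratic term. It yields an exact test for whether the constraint admits saturation of this kind.
- **C2** A Liouville theorem without that assumption. If the constraint is homogeneous, semi-definite in the flux and satisfies a controllability condition, then all its $C^2$ solutions are quadratic.
- **C3** The complete list of torque-producing two-phase Blondel–Park machines that have a quadratic constraint, among those that are as in C1 or are magnet-free with a $C^2$ co-energy.

Section II formulates the problem. Section III describes saturation and gives the main lemma. Section IV proves C1 and C2, and Section V treats physical examples, including C3. Section VI concludes.

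**Notation.** The Euclidean norm is $|\cdot|$, the imaginary unit is $\jmath$, and $z^H$ is the conjugate transpose. We write $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. Zero counts as an imaginary number. A trigonometric polynomial is a finite sum of constants and sinusoids of arbitrary frequencies. Standard facts of convex analysis are taken from [19].

## II. Problem Formulation

### A. The class of electromechanical systems

As in [1], the system has $n$ windings with fluxes $\lambda\in\mathbb R^n$ and currents $i\in\mathbb R^n$, and any number of mechanical coordinates $q$. The electrical equations are
$$\dot\lambda=-Ri+Bu,\qquad i=\nabla_\lambda H_E(\lambda,q).$$
We work with the co-energy $H_C$, the Legendre transform of $H_E$ in $\lambda$, so that
$$\lambda=\nabla_iH_C(i,q).\tag{1}$$
Throughout, $H_C(\cdot,q)$ is of class $C^1$ on $\mathbb R^n$. The map (1) at a fixed $q$ is called a *characteristic*. It is *unsaturated* if it is affine in $i$, and *saturated* otherwise.

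The class introduced in [1] is the following.

**Assumption 1.** There is a nonzero polynomial with constant coefficients,
$$w(\lambda,i)=\lambda^\top Q_1\lambda+\lambda^\top Q_2i+i^\top Q_3i+C^\top i+d,$$
with $Q_1$ and $Q_3$ symmetric, such that at every position
$$w(\nabla_iH_C(i,q),i)=0\qquad\forall i\in\mathbb R^n.\tag{2}$$

### B. Formulation of the saturation problem

Given $w$, we seek all saturated characteristics that satisfy (2). The position enters (2) only as a parameter: a system verifies Assumption 1 exactly when all its characteristics solve the same equation. We therefore fix $q$ and omit it until Section V.

**Remark 1.** If the characteristic is real analytic on $\mathbb R^n$, then (2) is equivalent to its validity on any open set of currents. Models defined only on part of $\mathbb R^n$ have more freedom. For instance, $\lambda=L_si+\lambda_m(i+i_f)/|i+i_f|$ satisfies the PMSM constraint $|\lambda-L_si|^2=\lambda_m^2$, but is singular at $i=-i_f$.

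### C. Relation with the Riccati equation

For a symmetric matrix $L$ define
$$\mathcal R(L):=LQ_1L+\tfrac12(LQ_2+Q_2^\top L)+Q_3,\qquad A:=Q_2+2Q_1L,$$
$$f(\mu):=-A^\top\mu-C,\qquad \ell(\mu):=\mu^\top Q_1\mu+d.$$
Expansion gives
$$w(Li+\mu,i)=i^\top\mathcal R(L)i-i^\top f(\mu)+\ell(\mu).\tag{3}$$
Hence the unsaturated characteristic $\lambda=Li+\mu_0$ solves (2) if and only if
$$\mathcal R(L)=0,\qquad f(\mu_0)=0,\qquad \ell(\mu_0)=0.\tag{4}$$
When $\mathcal R(L)=0$, the Hamiltonian matrix
$$\mathcal H:=\begin{bmatrix}Q_2&2Q_1\\-2Q_3&-Q_2^\top\end{bmatrix}$$
satisfies $\mathcal H\begin{bmatrix}I\\L\end{bmatrix}=\begin{bmatrix}I\\L\end{bmatrix}A$. Every eigenvalue of $A$ is then an eigenvalue of $\mathcal H$.

## III. Key Assumption and Main Technical Lemma

### A. Description of saturation

Iron adds to the incremental inductance, and its contribution fades at large currents. We express this as follows.

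**Assumption 2.** At each position,
$$H_C(i)=\tfrac12i^\top Li+h(i),$$
where $L=L^\top\succeq0$, the function $h$ is convex, and $h(i)/|i|^2\to0$ as $|i|\to\infty$. Both $L$ and $h$ may depend on the position.

Thus $\lambda=Li+\mu$, where $\mu=\nabla h(i)$ is the flux due to iron and magnets. Define the *core energy*
$$E(\mu):=\sup_i\{\mu^\top i-h(i)\}\in\mathbb R\cup\{+\infty\}.$$
Let $K$ be the closure of $\operatorname{dom}E=\{E<\infty\}$. This convex set is also the closure of the range of $\nabla h$. Let $V$ be the linear span of $K-K$, which is the space of flux directions that saturate. The characteristic is unsaturated exactly when $V=\{0\}$.

**Remark 2.** Assumption 2 covers the linear models of [1]. With $L=0$, it covers every strictly convex energy that grows faster than $|\lambda|^2$.

It also covers magnetic equivalent circuits with bounded magnetization. Suppose branch $b$ sees the magnetomotive force $F_b=a_b^\top i-c_b^\top\varphi$, where $\varphi$ is the vector of independent node potentials. Let its co-energy be $\frac12P_bF_b^2+\kappa_b(F_b)$, where $P_b>0$ and $\kappa_b$ is convex with a derivative whose range is a bounded interval $I_b$. Then $H_C$ is the minimum over $\varphi$ of the sum over the branches. Shifting $\varphi$ by the minimizer of the quadratic part gives
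$$h(i)=\min_\varphi\Big\{\tfrac12\varphi^\top\Pi\varphi+\sum_b\kappa_b(\tilde a_b^\top i-c_b^\top\varphi)\Big\}$$
for some $\Pi\succ0$ and some vectors $\tilde a_b$. This function is convex and differs from $\sum_b\kappa_b(\tilde a_b^\top i)$ by a bounded amount. So Assumption 2 holds, and $K$ is the polytope $\sum_b\overline{I_b}\,\tilde a_b$.

### B. Linearization of the constraint

Equation (2) is nonlinear in the co-energy, but it is linear in the core energy. The next lemma says this in integral form, because $E$ may be nonsmooth and may take the value $+\infty$. Its proof is in Appendix A.

**Lemma 1.** Let $\mathcal R(L)=0$, let $h:\mathbb R^n\to\mathbb R$ be convex and $C^1$ with conjugate $E$, and let $\phi_t$ be the flow of $\dot\mu=f(\mu)$. Then $\frac12i^\top Li+h(i)$ solves (2) if and only if
$$E(\phi_t(\mu))=E(\mu)+\int_0^t\ell(\phi_s(\mu))\,ds\qquad\forall\mu\in\mathbb R^n,\ t\in\mathbb R.\tag{5}$$

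## IV. Solutions of the Constraint

### A. Saturated solutions

The following is the main result. No condition is imposed on $w$.

**Proposition 1.** Under Assumption 2, equation (2) holds if and only if there exist $\mu_0\in K$, a vector $i_0$, a symmetric matrix $X$, and a linear map $\Omega:V\to V$, skew-symmetric for some inner product on $V$, with the following two properties.

**(P1)** For all $i\in\mathbb R^n$ and $v\in V$,
$$w(Li+\mu_0+v,\,i)=(i_0+Xv-i)^\top\Omega v.$$

**(P2)** The function
$$E_0(v):=E(\mu_0+v)-i_0^\top v-\tfrac12v^\top Xv,\qquad v\in V,$$
is invariant under the rotations $e^{\Omega t}$, $t\in\mathbb R$.

In that case (4) holds, and $\Omega$ is the restriction of $-A^\top$ to $V$.

*Proof.* We begin with sufficiency. Fix $i$ and write $\nabla h(i)=\mu_0+v$ with $v\in V$. This point minimizes $E(\mu)-i^\top\mu$. Along $v(t)=e^{\Omega t}v$ the function $E_0$ is finite and constant, so
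$$(i_0-i)^\top v(t)+\tfrac12v(t)^\top Xv(t)$$
is minimal at $t=0$. Its derivative there is the right-hand side of (P1), which therefore vanishes. This is (2). The last sentence of the proposition follows by comparing (P1) with (3).

Necessity takes four steps.

*Step 1: the Riccati equation.* Convexity, applied with a step of length $|i|$ in the direction of the gradient, gives
$$|i|\,|\nabla h(i)|\le\max_{|y|\le2|i|}h(y)-h(i)=o(|i|^2).$$
So $\nabla h(i)=o(|i|)$. Setting $\mu=\nabla h(i)$ in (3) and letting $i$ tend to infinity along rays gives $\mathcal R(L)=0$. Hence (5) holds.

Moreover, for each $\epsilon>0$ we have $h(i)\le\epsilon|i|^2+c_\epsilon$, so that $E(\mu)\ge|\mu|^2/(4\epsilon)-c_\epsilon$. Thus
$$E(\mu)/|\mu|^2\to\infty\quad\text{as }|\mu|\to\infty.\tag{6}$$

*Step 2: every orbit in $\operatorname{dom}E$ is bounded.* An orbit $\mu(t)$ of $\phi_t$ is a finite sum of terms $t^ke^{\sigma t}p(t)$, where $\sigma$ is real and $p$ is a nonzero vector trigonometric polynomial. Suppose that an orbit in $\operatorname{dom}E$ is unbounded.

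If some term has $\sigma\ne0$, choose the direction of time in which it grows. Let $r(t)=|t|^ke^{\sigma t}$ be the size of the dominant term in that direction. Then $\int_0^t\ell(\mu(s))ds=O(r(t)^2)$.

Otherwise $\mu(t)=t^kp(t)+O(|t|^{k-1})$ with $k\ge1$, and we put $r(t)=|t|^k$. Let $\beta$ be the mean of $p^\top Q_1p$. Integration by parts gives
$$\int_0^t\ell(\mu(s))\,ds=\frac{\beta\,t^{2k+1}}{2k+1}+O(t^{2k}).$$
The exponent $2k+1$ is odd, so we can choose a direction of time in which the first term is nonpositive.

In both cases, (5) gives $E(\mu(t))\le c\,r(t)^2$ for large $|t|$ in the chosen direction. A nonzero trigonometric polynomial does not tend to zero, so $|\mu(t)|\ge c'r(t)$, with $c'>0$, along a sequence of such times tending to infinity. This contradicts (6).

*Step 3: the flow is a rotation.* By (5), $\phi_t$ preserves $\operatorname{dom}E$ and $K$. We have
$$\phi_t(\mu)-\phi_t(\mu')=e^{-A^\top t}(\mu-\mu'),$$
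and differences of points of $\operatorname{dom}E$ span $V$. Hence $V$ is invariant under $-A^\top$. By Step 2, the restriction $\Omega$ generates a bounded group, so it is skew-symmetric for some inner product. Denote the associated norm on $V$ by $\|\cdot\|$.

Take a $\|\cdot\|$-ball in $\operatorname{dom}E$, relative to the affine hull of $K$. The orbit of its center is a trigonometric polynomial. Let $\mu_0$ be the mean of this orbit, so that $f(\mu_0)=0$. The flow carries the ball to balls of the same radius in $K$. By convexity, $K$ also contains the ball of that radius about $\mu_0$. Therefore $E$ is bounded near $\mu_0$ in $\mu_0+V$, and
$$\phi_t(\mu_0+v)=\mu_0+e^{\Omega t}v.$$

*Step 4: removal of the quadratic part.* For $v\in V$ there is a finite expansion
$$\ell(\mu_0+e^{\Omega t}v)=\sum_\omega\ell_\omega(v)e^{\jmath\omega t},$$
whose coefficients are polynomials in $v$ of degree at most two. By uniqueness of the expansion, $\ell_\omega(e^{\Omega t}v)=e^{\jmath\omega t}\ell_\omega(v)$.

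For small $v$, the left-hand side of (5) at $\mu_0+v$ is bounded in $t$. Thus the mean $\ell_0(v)$ vanishes for small $v$, and hence on all of $V$. Define
$$\rho(v):=\sum_{\omega\neq0}\frac{\ell_\omega(v)}{\jmath\omega}.$$
This polynomial is real and vanishes at $0$, so it can be written as $i_0^\top v+\frac12v^\top Xv$. It satisfies
$$\frac{d}{dt}\rho(e^{\Omega t}v)=\ell(\mu_0+e^{\Omega t}v).\tag{7}$$
Integrating (7) and subtracting the result from (5) gives (P2). At $t=0$, equation (7) reads $\ell(\mu_0+v)=(i_0+Xv)^\top\Omega v$. Together with $f(\mu_0+v)=\Omega v$ and (3), this gives (P1). ∎

**Remark 3.** Proposition 1 gives Assumption 1 a physical meaning. Remove from the device a series inductance $L$, a flux source $\mu_0$, a current source $i_0$ and a shunt element of inverse inductance $X$, not necessarily positive. What remains is a core with flux $v$, current $i-i_0-Xv$ and energy $E_0$.

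If $\Omega=0$, the constraint holds for every $v\in V$, whatever the iron does. If $\Omega\ne0$, the core has a rotational symmetry, and the constraint says that the associated torque is zero. In neither case does the constraint depend on the profile of $E_0$.

Whether a given constraint admits saturation can be read from its coefficients.

**Corollary 1.** Equation (2) has a saturated solution verifying Assumption 2 if and only if there exist a pair $(L,\mu_0)$ satisfying (4), with $L\succeq0$, and a nonzero vector $z$ such that one of the following holds.

(i) $A^\top z=\jmath\omega z$ for some real $\omega\neq0$, and $z^HQ_1z=0$.

(ii) $z$ is real, $A^\top z=0$, and $z^\top Q_1z=\mu_0^\top Q_1z=0$.

In particular, there is no such solution if $Q_1$ is definite, or if $\mathcal H$ has no imaginary eigenvalue.

*Proof.* Suppose (4) holds. Let $z$ be an eigenvector of $A^\top$ with an imaginary eigenvalue, taken real if that eigenvalue is zero. Put $V_z=\operatorname{span}\{\operatorname{Re}z,\operatorname{Im}z\}$. Conditions (i) and (ii) say precisely that $\ell(\mu_0+e^{-A^\top t}v)$ has zero mean for every $v\in V_z$. Necessity now follows from Step 4, applied to an eigenvector of $\Omega$.

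Conversely, construct $\rho$ on $V_z$ as in Step 4, and let $\|\cdot\|$ be an invariant Euclidean norm on $V_z$. Set
$$E(\mu_0+v)=\rho(v)+c\|v\|^2+\|v\|^4,\qquad v\in V_z,$$
and $E=+\infty$ elsewhere. For large $c$ this function is strictly convex on its domain. Its conjugate $h$ is $C^1$, subquadratic and not affine. By (7), $E$ satisfies (5), so Lemma 1 applies. ∎

The next corollary restricts the device without fixing $w$ in advance.

**Corollary 2.** Let Assumption 2 and equation (2) hold, with $w\ne0$.

(a) If $K$ is a polytope, as for the circuits of Remark 2, then $w(Li+\mu,i)=0$ for all $i$ and all $\mu$ in the affine hull of $K$. In particular, $K$ cannot be a polytope with nonempty interior.

(b) If $n=2$ and the characteristic is saturated, then either $w$ is a product of two affine functions, or $V=\mathbb R^2$ and (P1), (P2) hold with $\Omega\neq0$.

*Proof.* (a) By (P2), the group $e^{\Omega t}$ permutes the vertices of $K-\mu_0$. By continuity it fixes them. They span $V$, so $\Omega=0$, and the claim follows from (P1).

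(b) If $\dim V=1$, then $\Omega=0$. By (P1), $w$ vanishes on a hyperplane of $\mathbb R^4$, and hence factors. If $\dim V=2$, then (P1) determines $w$ everywhere, so $\Omega\ne0$. ∎

### B. A Liouville theorem for semi-definite constraints

We now drop Assumption 2, and even the convexity of $H_C$, and impose conditions on $w$ instead. Let $Q_1\succeq0$, and consider the linear system and supply rate
$$\dot\xi=Q_2\xi+2Q_1\nu,\qquad s(\xi,\nu):=\nu^\top Q_1\nu-\xi^\top Q_3\xi.\tag{8}$$
For $C=0$ and $d=0$, equation (2) is the Hamilton–Jacobi equation of this linear-quadratic problem, with $-H_C$ in the place of the value function. Every such problem with a positive definite input weight can be brought to this form by a preliminary feedback.

We use the following classical facts [12], [13]. Suppose that $(Q_2,Q_1)$ is controllable and that $\int s\,dt\ge0$ along every trajectory of (8) from the origin to the origin. Then:

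- **(W1)** The equation $\mathcal R(L)=0$ has a least and a greatest symmetric solution, $L_-$ and $L_+$. The infimum of $\int s\,dt$ over trajectories of any finite duration from $0$ to $y$ is $\frac12y^\top L_+y$. From $y$ to $0$ it is $-\frac12y^\top L_-y$.
- **(W2)** With $A_\pm:=Q_2+2Q_1L_\pm$, the spectrum of $A_-$ lies in the closed left half-plane, and that of $A_+$ in the closed right half-plane.
- **(W3)** For every symmetric solution $P$, the spectral subspace of $Q_2+2Q_1P$ associated with the imaginary axis is $\ker(L_+-L_-)$.

**Proposition 2.** Let $Q_1\succeq0$, let $(Q_2,Q_1)$ be controllable, and let $H_C\in C^1(\mathbb R^n)$ solve (2). Then $L_\pm$ exist, and the functions
$$h_-(i):=H_C(i)-\tfrac12i^\top L_-i,\qquad h_+(i):=\tfrac12i^\top L_+i-H_C(i)$$
are convex. Moreover, $H_C$ is a polynomial of degree at most two in each of the following cases.

(a) All eigenvalues of $\mathcal H$ are imaginary.

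(b) $C=0$, $d=0$, and $H_C$ is $C^2$ in a neighborhood of the origin.

*Proof.* Write $H=H_C$. Along any trajectory $(x,\nu)$ of (8), equation (2) gives
$$\frac{d}{dt}H(x)=s(x,\nu)-C^\top x-d-(\nu-\nabla H)^\top Q_1(\nu-\nabla H).$$
Hence
$$H(x(b))-H(x(a))\le\int_a^b\big[s(x,\nu)-C^\top x-d\big]dt,\tag{9}$$
with equality when $\nu=\nabla H(x)$.

*Step 1: global trajectories.* By Peano's theorem, through every point passes a maximal solution of
$$\dot x=Q_2x+2Q_1\nabla H(x).\tag{10}$$
Put $\lambda(t)=\nabla H(x(t))$. For any trajectory $(\xi,\nu)$ of (8), inequality (9) holds for the pair $(x+\epsilon\xi,\lambda+\epsilon\nu)$, with equality at $\epsilon=0$.

Take $\nu=0$ and $\xi=e^{Q_2t}\xi_0$, and differentiate at $\epsilon=0$. This gives
$$\big[\lambda^\top\xi\big]_a^b=-\int_a^b(2Q_3x+C)^\top\xi\,dt.$$
Since $\xi_0$, $a$ and $b$ are arbitrary,
$$\dot\lambda=-Q_2^\top\lambda-2Q_3x-C.\tag{11}$$
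So $(x,\lambda)$ solves an affine differential equation. The solution of (10) is therefore unique and defined for all times.

*Step 2: second differences.* Let $D(x,y):=H(x+y)+H(x-y)-2H(x)$. Adding the inequalities for $\epsilon=\pm1$ and subtracting twice the equality for $\epsilon=0$, we obtain
$$D(x(b),\xi(b))-D(x(a),\xi(a))\le2\int_a^bs(\xi,\nu)\,dt.$$
The choice $\xi(a)=\xi(b)=0$ verifies the hypothesis of (W1)–(W3).

Next let $\xi$ run from $0$ to $y$, with $x(b)$ prescribed, and then from $y$ to $0$, with $x(a)$ prescribed. By (W1),
$$y^\top L_-y\le D(x,y)\le y^\top L_+y\qquad\forall x,y.$$
Thus $h_\pm$ are midpoint convex and continuous, hence convex. In case (a), (W3) gives $L_+=L_-$. Then $h_-=-h_+$ is affine, as claimed.

*Step 3: the origin in case (b).* Equation (2) at $i=0$ gives $Q_1\nabla H(0)=0$. So $x\equiv0$ solves (10), and (11) gives $Q_2^\top\nabla H(0)=0$. By controllability, $\nabla H(0)=0$. Normalize $H(0)=0$. Then $h_\pm\ge0$, and
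$$h_-(x)+h_+(x)=\tfrac12x^\top(L_+-L_-)x.\tag{12}$$

The second-order terms of (2) show that $P:=\nabla^2H(0)$ solves $\mathcal R(P)=0$. The vector field (10) is $C^1$ near the origin, with Jacobian $A_P:=Q_2+2Q_1P$. Let $T^s$, $T^c$ and $T^u$ be the stable, center and unstable subspaces of $A_P$.

*Step 4: the stable manifold is flat.* By the stable manifold theorem [20, Ch. IX], there is a $C^1$ manifold $\mathcal S$ through the origin, of dimension $\dim T^s$, such that solutions of (10) starting in $\mathcal S$ tend to $0$.

Take such a solution and put $\mu(t):=\nabla h_-(x(t))=\lambda(t)-L_-x(t)$. Equations (10), (11) and $\mathcal R(L_-)=0$ give $\dot\mu=-A_-^\top\mu$. By (W2), no nonzero solution of this equation tends to zero as $t\to+\infty$. Hence $\mu(t)=0$ for all $t\in\mathbb R$, and $x(t)$ minimizes $h_-$.

By convexity, $h_-$ vanishes on the segment from $0$ to $x(t)$. Its Hessian at the origin is $P-L_-\succeq0$, so $(P-L_-)x(t)=0$. Consequently $\dot x=A_-x=A_Px$, and $x(0)\in T^s$.

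Thus $\mathcal S\subset T^s$. The dimensions agree, so $\mathcal S$ is a neighborhood of the origin in $T^s$. The orbits $e^{A_Pt}x(0)$ of its points fill $T^s$, and therefore $h_-=0$ on $T^s$. Reversing time shows in the same way that $h_+=0$ on $T^u$. By (W3) and (12), both functions vanish on $T^c$.

A finite convex function that is constant on a subspace is invariant under translations along that subspace. Writing $x=x^s+x^c+x^u$ and using (12), we conclude that
$$h_-(x)=h_-(x^u)=\tfrac12(x^u)^\top(L_+-L_-)x^u.$$
This is a quadratic form in $x$. ∎

**Remark 4.** A magnet-free device has an even co-energy. Comparing (2) at $i$ and $-i$, and evaluating it at $i=0$, then forces $C=0$ and $d=0$, as required in (b). We have not found (b) in the literature. Case (a) includes the classical fact that entire $C^1$ solutions of the eikonal equation are affine; see [21].

The hypotheses of (b) cannot simply be omitted. For $n=1$, the characteristic $\lambda=2i-\sqrt{i^2+c}$ satisfies $(\lambda-2i)^2=i^2+c$. For $c=0$ its co-energy is $C^1$ but not $C^2$, and for $c>0$ it is smooth but $d\ne0$. Solutions of both types appear in [15]. Section V-B shows that semi-definiteness of $Q_1$ is also needed.

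## V. Physical Examples

### A. Two-phase rotating machines

A two-phase machine is Blondel–Park transformable if its co-energy is independent of the electrical angle $q\in\mathbb R$ in the rotor frame:
$$H_C(i,q)=H_0(e^{-Jq}i).\tag{13}$$
It produces torque exactly when $H_0$ is not rotation invariant. We identify $\mathbb R^2$ with $\mathbb C$.

**Proposition 3.** Consider a machine (13) that produces torque. Suppose that Assumption 2 holds, or that $H_0$ is even and $C^2$. Then Assumption 1 holds if and only if
$$\lambda=L_si+L_1e^{2\jmath q}\,\bar i+\mu_0e^{\jmath q},\qquad L_1\mu_0=0,$$
for some constants $L_s\in\mathbb R$ and $L_1,\mu_0\in\mathbb C$. That is, the machine is an unsaturated non-salient PMSM or an unsaturated synchronous reluctance motor.

*Proof.* These machines satisfy $|\lambda-L_si|^2=|L_1|^2|i|^2+|\mu_0|^2$.

Conversely, write
$$w=w_0+\operatorname{Re}(\bar Ci)+\operatorname{Re}(a\lambda^2+b\lambda i+ci^2),$$
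$$w_0=\alpha_1|\lambda|^2+\operatorname{Re}(\lambda\,\overline{\alpha_2i})+\alpha_3|i|^2+d,$$
with $\alpha_1,\alpha_3$ real. If $(\lambda,i)$ is an operating point, so is $e^{\jmath\theta}(\lambda,i)$ for every $\theta$. Separating the harmonics in $\theta$ shows that $C=0$, and that $w_0$ and $a\lambda^2+b\lambda i+ci^2$ vanish at all operating points.

Suppose $(a,b,c)\ne0$. Then at $q=0$ the continuous function $\lambda/i$ takes finitely many values on $\mathbb C\setminus\{0\}$, so it is constant. The constant is real, because $\lambda$ is a gradient. There is then no torque. Hence $w=w_0$.

Suppose next that $\alpha_1=0$. Then $d=0$, and $\alpha_2\ne0$ because $w\ne0$. The constraint says that the derivative of $H_0$ along the vector field $\alpha_2i$ is $-\alpha_3|i|^2$. If $\operatorname{Re}\alpha_2\ne0$, integration from the origin gives
$$H_0(i)=H_0(0)-\frac{\alpha_3|i|^2}{2\operatorname{Re}\alpha_2}.$$
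If $\operatorname{Re}\alpha_2=0$, the orbits are circles, so $\alpha_3=0$ and $H_0$ is constant on them. In both cases there is no torque.

Thus we may take $\alpha_1=1$, that is, $Q_1=I$. By Corollary 1 or Proposition 2(b), the characteristic is affine. At $q=0$ write it as $\lambda=L_si+L_1\bar i+\mu_0$. Completing the square in $w_0$, there is $\beta\in\mathbb C$ such that $|\beta i+L_1\bar i+\mu_0|^2$ depends only on $|i|$. The coefficients of $i^2$ and of $i$ give
$$\beta\bar L_1=0,\qquad \beta\bar\mu_0+\bar L_1\mu_0=0.$$
Hence $L_1\mu_0=0$. ∎

In particular, the salient PMSM, proposed in [1] as the first candidate, is outside the class. No saturation verifying Assumption 2 brings it inside.

### B. MagLev systems and switched reluctance motors

The MagLev system of [1] has the constraint
$$2g\lambda_1\lambda_2-k_1i_1\lambda_2-k_2i_2\lambda_1=0,$$
with $g,k_1,k_2>0$. The eigenvalues of $\mathcal H$ are $\pm\sqrt{k_1k_2}$. By Corollary 1, this constraint has no saturated solution verifying Assumption 2.

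Some assumption of that kind is needed. The constraint is satisfied by every energy
$$H_E=\frac g2\Big(\frac{\lambda_1^2}{k_1}+\frac{\lambda_2^2}{k_2}\Big)+F\Big(\frac{\lambda_1^2}{k_1}-\frac{\lambda_2^2}{k_2}\Big).$$
For smooth, convex, non-affine $F$ with $|F'|\le g/4$, this energy is strongly convex. Its co-energy is smooth and even, but not quadratic. Here $Q_1$ is invertible and indefinite, so the example also shows the role of semi-definiteness in Proposition 2.

Changing the constraint does not help when every winding saturates on its own. Suppose that, at some position,
$$\lambda_k=l_ki_k+\mu_k(i_k),\qquad k=1,\dots,n,$$
where $l_k\ge0$ and each $\mu_k$ is continuous, nondecreasing, bounded and nonconstant. Then Assumption 2 holds, and $K$ is a box with nonempty interior. By Corollary 2(a), *no* nonzero quadratic constraint holds, even at that single position.

This applies to a MagLev system whose two magnets saturate in this way. It also applies to the switched reluctance model $\lambda_k=\psi_s\arctan(\beta_k(q)i_k)$, with $\psi_s,\beta_k>0$. That model is analytic, so by Remark 1 the constraint fails on every open set of currents.

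According to [1, Remark 4], Assumption 1 holds for a saturated switched reluctance model, which is not displayed there. That statement cannot be literally true for a model of the above type. Algebraic relations of other forms are not affected; see [8].

### C. Doubly-fed induction machine

The case $\Omega\neq0$ of Proposition 1 occurs in practice. Let $i=(i_s,i_r)\in\mathbb R^4$ be the stator and rotor currents, each in its own frame. For a smooth air gap and sinusoidal windings, the co-energy is unchanged when both currents are rotated by the same angle, whatever the saturation [11]. Differentiating with respect to that angle gives
$$\lambda_s^\top Ji_s+\lambda_r^\top Ji_r=0,$$
which is the balance of stator and rotor torques.

So Assumption 1 holds with $Q_2=\operatorname{diag}(J,J)$ and all other coefficients zero. The machine produces torque and is Blondel–Park transformable, which shows that Proposition 3 is specific to two windings.

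This constraint contains no magnetic parameter. With unbiased measurements on both sides of the machine, the gradient observer
$$\dot{\hat\lambda}=-Ri+Bu-\gamma\,Q_2i\,(Q_2i)^\top\hat\lambda,\qquad\gamma>0,$$
has the error equation $\dot{\tilde\lambda}=-\gamma\,Q_2i\,(Q_2i)^\top\tilde\lambda$. It converges exponentially whenever $i$ is bounded and persistently exciting.

## VI. Conclusions and Future Work

Under Assumption 2, a quadratic constraint valid for all currents survives saturation only by ignoring the saturating flux or by expressing a rotational symmetry of the core. For homogeneous, semi-definite and controllable constraints, a $C^2$ co-energy is necessarily quadratic, without Assumption 2. The negative conclusions concern exact quadratic constraints, and do not rule out other flux observers.

Three questions remain open.

- How small can the residual of a quadratic constraint be on a bounded range of currents, for a prescribed amount of saturation?
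- What is the least degree of a polynomial constraint for a circuit with a given number of saturable branches?
- For which indefinite $Q_1$ does the conclusion of Proposition 2(b) persist?

## Appendix

### A. Proof of Lemma 1

By (3), equation (2) is equivalent to
$$i^\top f(\mu)=\ell(\mu)\qquad\text{whenever }\mu=\nabla h(i).\tag{14}$$
Recall that $\mu=\nabla h(i)$ holds exactly when $i$ is a subgradient of $E$ at $\mu$.

Suppose (5) holds, and let $\mu=\nabla h(i)$. The function $E(\phi_t(\mu))-i^\top\phi_t(\mu)$ is minimal at $t=0$. By (5) it is differentiable there, with derivative $\ell(\mu)-i^\top f(\mu)$. This proves (14).

Conversely, suppose (14) holds. Fix $x\in\mathbb R^n$ and define
$$\Psi(t,\mu):=\tfrac12|\phi_{-t}(\mu)-x|^2-\int_{-t}^0\ell(\phi_s(\mu))\,ds.$$
This function is smooth, and quadratic in $\mu$. Its Hessian in $\mu$ does not depend on $x$ and equals $I$ at $t=0$. So there is $\tau>0$, independent of $x$, such that the Hessian is at least $\frac12I$ for $|t|\le\tau$.

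Differentiating the identity
$$\Psi(t,\phi_t(\mu))=\tfrac12|\mu-x|^2-\int_0^t\ell(\phi_s(\mu))\,ds\tag{15}$$
in $t$ gives
$$\partial_t\Psi=-\nabla_\mu\Psi^\top f-\ell.\tag{16}$$

The function $E$ is proper, closed, convex and bounded below by $-h(0)$. Hence, for $|t|\le\tau$, the minimum
$$e(t):=\min_\mu\{E(\mu)+\Psi(t,\mu)\}$$
is attained at a point $\mu_t$, and these points form a bounded set. The vector $i_t:=-\nabla_\mu\Psi(t,\mu_t)$ is a subgradient of $E$ at $\mu_t$. By (14) and (16),
$$\partial_t\Psi(t,\mu_t)=i_t^\top f(\mu_t)-\ell(\mu_t)=0.$$
Taylor's formula now gives a constant $c$ such that, for all $t,t'\in[-\tau,\tau]$,
$$e(t')\le E(\mu_t)+\Psi(t',\mu_t)\le e(t)+c|t'-t|^2.$$
Exchanging $t$ and $t'$ shows that $e$ is constant.

Define
$$G_t(\mu):=E(\phi_t(\mu))-\int_0^t\ell(\phi_s(\mu))\,ds+\tfrac12|\mu|^2.$$
By (15) with $x=0$, this is the composition of the closed convex function $E+\Psi(t,\cdot)$ with the invertible affine map $\phi_t$. It is therefore closed and convex for $|t|\le\tau$. By (15) again, its conjugate at $x$ equals $\frac12|x|^2-e(t)$, which does not depend on $t$.

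Since $x$ is arbitrary, $G_t=G_0$. This is (5) for $|t|\le\tau$, and the group property of $\phi_t$ extends it to all $t$. ∎
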